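# Greedily Finding a Dense Subgraph of a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ points of a metric space we wish to select $k$ whose pairwise distances have the largest sum. We analyze the algorithm that keeps deleting a point with the smallest total distance to the remaining points. For arbitrary nonnegative weights, Asahiro, Iwama, Tamaki, and Tokuyama showed that its worst-case approximation ratio has order $n/k$. Let $L=\ln(n/k)$ and $\gamma_k=\lfloor k^2/4\rfloor/\binom k2$. We prove that as $n/k\to\infty$, uniformly in $k\ge2$, the ratio is $(1+o(1))\gamma_kL/\ln L$ over all metrics and $(1+o(1))\frac2\pi\gamma_k\sqrt L$ over $\ell_1$ metrics of unrestricted dimension. For $\ell_p$ metrics with fixed $p$ and unrestricted dimension, its order jumps from $\sqrt L$ when $1\le p\le2$ to $L/\ln L$ when $p>2$. In Euclidean space the ratio is $\Theta(\sqrt L)$ in every dimension from four on, and it is unbounded in dimension three. On tree metrics, and more generally on effective resistance metrics, it is $1+O(k^{-1/2})$ for all $n$.

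## 1. INTRODUCTION

In the *max-sum dispersion problem*, the input is an $n$-point metric space $(V,d)$ and an integer $k$ with $2\le k\le n$. The task is to choose $k$ points with the largest sum of pairwise distances. This is the heaviest $k$-vertex subgraph problem for weights that obey the triangle inequality, and it arises in facility location and in the selection of diverse search results. The *approximation ratio* of a solution is the optimal weight divided by the weight of that solution.

Ravi, Rosenkrantz, and Tayi [RRT94] proved that adding points greedily gives ratio at most 4. Hassin, Rubinstein, and Tamir [HRT97] obtained ratio 2, and Birnbaum and Goldman [BG09] showed that greedy addition already achieves it. No smaller constant is attainable in polynomial time if planted cliques are hard to find [BJLY17]. For distances of negative type, which include Euclidean and $\ell_1$ distances, local search achieves $1+O(1/k)$ [CEZ17].

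Our subject is the opposite procedure, called GREEDY by Asahiro, Iwama, Tamaki, and Tokuyama [AITT00] and D2 by Glover, Kuo, and Dhir [GKD98]:

1. Start with $X=V$.
2. While $|X|>k$, delete from $X$ a point $x$ minimizing $\sum_{y\in X}d(x,y)$. Then output $X$.

The paper [AITT00] notes that greedy addition works for metrics and fails for general weights. It proves that for general weights GREEDY has ratio $2(n/k-1)\pm O(n/k^2)$ when $3\le k\le n/3$. This leaves one of the four combinations unexamined: how well does GREEDY do on a metric? To our knowledge, no bound of smaller order than $n/k$ was known, and a constant ratio had not been ruled out.

For a class of metrics, let $R=R(n,k)$ be the supremum of the ratio of GREEDY over all $n$-point members of the class and all ways of breaking ties. Throughout,
$$L=\ln(n/k),\qquad \gamma_k=\lfloor k^2/4\rfloor\Big/\binom k2\in(1/2,1].$$

**THEOREM 1.** *The following hold as $n/k\to\infty$, uniformly in $k\ge2$.*

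(a) *For the class of all metrics,*
$$R=(1+o(1))\,\gamma_k\,\frac{L}{\ln L}.$$

(b) *For $\ell_1$ metrics of unrestricted dimension,*
$$R=(1+o(1))\,\frac2\pi\,\gamma_k\sqrt L.$$

(c) *For $\ell_p$ metrics of unrestricted dimension with $p$ fixed, $R=\Theta(\sqrt L)$ if $1\le p\le2$, and $R=\Theta(L/\ln L)$ if $2<p\le\infty$.*

(d) *For subsets of the Euclidean space $\mathbb R^D$, $R=\Theta(\sqrt L)$ if $D\ge4$, and $R=\Omega(\sqrt{L/\ln L})$ if $D=3$.*

The triangle inequality thus improves the guarantee exponentially, but does not make it constant even in $\mathbb R^3$. The lower bounds hold however ties are broken. There is also a natural class on which the dependence on $n$ disappears.

**THEOREM 2.** *For effective resistance metrics, and in particular for tree metrics, $R\le1+40/\sqrt k$ for all $n\ge k\ge2$.*

The idea behind Theorem 1 is to view the surviving points as a moving cloud. The average distance within the cloud never decreases, as is already used in [AITT00]. Its rate of growth is governed by the gap between the average and the minimum degree, and the same gap limits how fast the cloud can move. The ratio is essentially $\gamma_k$ times the distance that the cloud can travel while its average internal distance stays at most 1. That distance depends on the geometry.

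The closest results we know concern greedy deletion for other objectives. For metric $k$-median, Chrobak, Kenyon, and Young [CKY06] proved bounds of $\Omega(L/\ln L)$ and $O(\log n)$. Our first example shares with theirs the use of layers of rapidly changing size. For $k$-center, see [HK20].

We do not know whether the ratio is bounded in the Euclidean plane. In $\mathbb R^3$ our bounds differ by a factor of order $\sqrt{\ln L}$.

Section 2 fixes notation. Section 3 gives the lower bound examples for Theorem 1. Section 4 proves its upper bounds and then Theorem 2.

## 2. DEFINITIONS

For $X\subseteq V$, let $w(X)$ be the sum of the distances over unordered pairs in $X$. The *degree* of $x$ in $X$ is $\deg_X(x)=\sum_{y\in X}d(x,y)$.

For probability measures $\mu,\nu$, let $d(\mu,\nu)$ be the expected distance between independent samples from them. In this notation a point stands for its point mass and a set for its uniform measure. The extended $d$ satisfies the triangle inequality, although $d(\mu,\mu)$ need not vanish. For instance, $d(X,X)=2w(X)/|X|^2$.

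An *$\ell_p$ metric* is a finite metric that embeds isometrically in $\ell_p^D$ for some $D$. We use the following standard facts [DL97, WW75].

- Every finite subset of an $L_p$ space is an $\ell_p$ metric, and every finite metric is an $\ell_\infty$ metric.
- For $1\le p\le2$, every $\ell_2$ metric is an $\ell_p$ metric, and every $\ell_p$ metric is an $\ell_1$ metric.
- Every $\ell_1$ metric has a *cut decomposition* $d(x,y)=\sum_{C\subseteq V}\lambda_C|1_C(x)-1_C(y)|$ with $\lambda_C\ge0$.

Let $\Lambda$ be the Laplacian of a finite connected graph with positive edge conductances whose vertex set contains $V$, and let $\Lambda^+$ be its pseudoinverse. The *effective resistance metric* is $d(x,y)=(e_x-e_y)^{\mathsf T}\Lambda^+(e_x-e_y)$, where $e_x$ is the unit vector of $x$; see [LP16]. On a tree whose conductances are the reciprocals of the edge lengths, this is the path length.

A metric has *negative type* if $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Hilbert space. For $\ell_1$ metrics we take $\phi(x)=(\sqrt{\lambda_C}\,1_C(x))_C$, and for resistance metrics $\phi(x)=(\Lambda^+)^{1/2}e_x$. Such a map also exists on all of the Euclidean space $\mathbb R^D$ [Sch38]. Writing $\phi(\mu)$ for the mean of $\phi$ under $\mu$ and expanding the squares, we get
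$$\|\phi(\mu)-\phi(\nu)\|^2=d(\mu,\nu)-\tfrac12d(\mu,\mu)-\tfrac12d(\nu,\nu).\tag{1}$$

In the proof of Theorem 1, $L$ is assumed to be sufficiently large. Implied constants never depend on $n$ or $k$.

## 3. LOWER BOUND EXAMPLES

In each example the points lie along an axis, and GREEDY is forced to delete them from one end to the other. Suppose that each end has at least $k$ points, that points at opposite ends are at distance at least $Y$, and that the output has diameter at most $a$. Taking $\lfloor k/2\rfloor$ points from one end and $\lceil k/2\rceil$ from the other shows that the ratio is at least
$$\gamma_kY/a.\tag{2}$$

We begin with a construction that serves both for general metrics and for $p>2$. Fix $1\le p<\infty$ and a function $\psi$ on the nonnegative integers with
$$\psi(0)=\psi(1)=1,\qquad 1\le\psi(u)\le u^p+1.$$
Let $q=L\ln L$ and $T=\lfloor L/\ln q\rfloor=(1+o(1))L/\ln L$. Partition $n$ points into layers $C_0,\dots,C_T$, where $|C_i|=\lfloor nq^{-i}\rfloor$ for $i\ge1$ and $C_0$ takes the rest. Every layer has at least $k$ points. Give distinct points in layers $i$ and $j$ the distance
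$$A_{ij}=\bigl(\psi(|i-j|)+(i+j)/L\bigr)^{1/p}.$$

**LEMMA 3.** *With these weights, every execution of GREEDY has ratio at least $(1-o(1))\gamma_k\psi(T)^{1/p}$.*

*Proof.* Suppose that $X$ consists of a nonempty part of $C_i$, where $i<T$, and all later layers. Let $x\in X\cap C_i$ and $y\in C_j$ with $j>i$. Then
$$\deg_X(y)-\deg_X(x)=\sum_{v\in X\setminus\{x,y\}}\bigl(d(y,v)-d(x,v)\bigr).$$
The terms with $v\in C_i$ are nonnegative. There are at least $|C_{i+1}|-1\ge nq^{-i-1}/3$ terms with $v\in C_{i+1}$. As $2T\le L$, each is at least
$$\Bigl(1+\frac{2i+2}L\Bigr)^{1/p}-\Bigl(1+\frac{2i+1}L\Bigr)^{1/p}\ge\frac1{2pL}.$$
A term with $v\in C_{i+u}$, $u\ge2$, is at least $-(u^p+2)^{1/p}\ge-2u$. The sum is therefore at least
$$nq^{-i-1}\Bigl(\frac1{6pL}-O(1/q)\Bigr)>0.$$
So the layers are deleted in order and the output lies in $C_T$. Apply (2) with $a=A_{TT}=1+o(1)$ and $Y=\psi(T)^{1/p}$. ∎

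Take $p=1$ and $\psi(u)=\max(1,u)$. Both summands of $A_{ij}$ then satisfy the triangle inequality, and we obtain the lower bound in Theorem 1(a). This also covers $\ell_\infty$.

For $2<p<\infty$, put $\theta=1-2^{2-p}\in(0,1)$ and let $\xi_x$, $x\in V$, be independent uniform signs. We map $V$ into the $\ell_p$-sum of two copies of $L_p$, a line, and $\ell_p^V$. A point $x\in C_i$ receives

- $2^{1/p-1}\xi_x$ in the first copy if $i$ is even and in the second if $i$ is odd, with zero in the other copy;
- $\theta^{1/p}i$ on the line;
- $(i/L)^{1/p}e_x$ in $\ell_p^V$.

For distinct points, the two copies of $L_p$ contribute $1$ to the $p$th power of the distance when the parities agree, and $1-\theta$ when they differ. Hence the distances are $A_{ij}$, with $\psi(u)=1+\theta u^p$ for even $u$ and $\psi(u)=1+\theta(u^p-1)$ for odd $u$. Lemma 3 gives $R=\Omega(L/\ln L)$.

In $\ell_1$, identity (1) shows that the average distance between two layers cannot fall below the mean of their internal averages. We therefore let the cloud move smoothly.

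**PROPOSITION 4.** *For $\ell_1$ metrics, $R\ge(1-o(1))\frac2\pi\gamma_k\sqrt L$.*

*Proof.* Fix $\alpha>2$ and let $M=\lceil kL\rceil$. For $1\le i\le n$, put
$$t_i=\sqrt L+\ln\frac n{\max(i,M)},\qquad W_i=t_i+\alpha\sqrt{t_i}\,\xi_i,$$
where the $\xi_i$ are independent with density $\frac12\cos\xi$ on $[-\pi/2,\pi/2]$. Then $d(i,j)=\mathbb E|W_i-W_j|$ is an $\ell_1$ metric.

Let $P_t$ be the distribution function of $t+\alpha\sqrt t\,\xi_1$. On the range of that variable,
$$P_t(x)=\frac12\Bigl(1+\sin\frac{x-t}{\alpha\sqrt t}\Bigr).$$
For $i\ne j$, independence gives
$$d(i,j)=\int\bigl(P_{t_i}(1-P_{t_j})+P_{t_j}(1-P_{t_i})\bigr)\,dx=\|P_{t_i}-P_{t_j}\|_2^2+\beta(t_i)+\beta(t_j),\tag{3}$$
where $\beta(t)=\int P_t(1-P_t)\,dx=\pi\alpha\sqrt t/8$. The speed $\epsilon(t)=\|\partial_tP_t\|_2$ satisfies
$$\epsilon(t)^2=\alpha\sqrt t\int_{-\pi/2}^{\pi/2}\frac{\cos^2\xi}4\Bigl(\frac1{\alpha\sqrt t}+\frac\xi{2t}\Bigr)^2d\xi=\frac{\pi}{8\alpha\sqrt t}\bigl(1+O(1/t)\bigr).$$
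The cross term integrates to zero, so $\epsilon$ is decreasing.

Suppose that $X=\{1,\dots,m\}$ with $m>M$. Let $t=t_m$ and $\bar P=\frac1m\sum_{i\le m}P_{t_i}$. By (3), up to a term independent of $j$,
$$\deg_X(j)=m\|P_{t_j}-\bar P\|_2^2+(m-2)\beta(t_j).$$
We have $\|P_{t_j}-P_t\|_2\le\epsilon(t)(t_j-t)$ for $j\le m$, and hence
$$\|P_t-\bar P\|_2\le\frac{\epsilon(t)}m\sum_{i\le m}\ln\frac mi\le\epsilon(t).$$
For $j<m$, put $\delta=\min(1,t_j-t)>0$. The inequality $r^2-s^2\le\min(r^2,2r(r-s))$ gives
$$\|P_t-\bar P\|_2^2-\|P_{t_j}-\bar P\|_2^2\le2\epsilon(t)^2\delta.$$
Since $\beta$ is increasing and concave,
$$\deg_X(j)-\deg_X(m)\ge\delta\bigl((m-2)\beta'(t+1)-2m\epsilon(t)^2\bigr).$$
This is positive, because $m>L$, $t\ge\sqrt L$, and $\beta'(t+1)/(2\epsilon(t)^2)\to\alpha^2/4>1$ as $t\to\infty$. Thus GREEDY deletes $m$.

The output therefore lies in $\{1,\dots,M\}$, where all distances equal $2\beta(t_M)=(1+o(1))\pi\alpha\sqrt L/4$. For $i>n/2$ and $j\le M$ we have $d(i,j)\ge|\mathbb EW_i-\mathbb EW_j|=(1-o(1))L$. By (2), the ratio is at least $(1-o(1))\,4\gamma_k\sqrt L/(\pi\alpha)$. Finally, let $\alpha$ decrease to 2. ∎

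The Euclidean example is a slowly widening tube. Points of one layer no longer have equal degrees, so we must also show that GREEDY thins out each layer evenly. We do so by a norm estimate of the kind used for herding [CWS10].

**PROPOSITION 5.** *We have $R=\Omega(\sqrt L)$ in $\mathbb R^4$ and $R=\Omega(\sqrt{L/\ln L})$ in $\mathbb R^3$.*

*Proof.* Let $D\in\{3,4\}$, and let $\chi$ be the distance between two independent uniform points of the unit sphere in $\mathbb R^{D-1}$. Then $\mathbb E\chi\ge\mathbb E\chi^2/2=1$ and $\Pr(\chi\le z)=O(z^{D-2})$. Put
$$f(z)=\mathbb E\bigl(\sqrt{z^2+\chi^2}-\chi\bigr)\le\mathbb E\min(z,z^2/\chi).$$
As $z\to0$, this is $O(z^2)$ for $D=4$ and $O(z^2\ln(1/z))$ for $D=3$. Let $T=\lfloor L\rfloor$. Choose $\epsilon=c/\sqrt T$ if $D=4$ and $\epsilon=c/\sqrt{T\ln T}$ if $D=3$, with the constant $c>0$ so small that $f(\epsilon)\le1/(200T)$.

For $0\le i\le T$, let $r_i=1+i/T$ and let $\Sigma_i$ be the sphere $\{(i\epsilon,r_i\omega):\omega\in\mathbb R^{D-1},\ |\omega|=1\}$. Every $x\in\Sigma_i$ has the same average distance to $\Sigma_l$, namely
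$$A_{il}=\mathbb E\sqrt{(i-l)^2(\epsilon^2+T^{-2})+r_ir_l\chi^2}.$$
The function $\sqrt{z^2+s^2}-s$ decreases in $s\ge0$ and is concave in $z^2$. Since $\epsilon\ge1/T$, it follows that
$$0\le A_{il}-\sqrt{r_ir_l}\,\mathbb E\chi\le2(i-l)^2f(\epsilon).$$
Consequently, for $j>i$ and every $l$,
$$A_{jl}-A_{il}\ge\frac1{3T}-2(l-i)^2f(\epsilon).\tag{4}$$

For $x\in\Sigma_i$, let $\zeta(x)=\phi(x)-\phi(\Sigma_i)$. Polarizing (1) gives $d(x,y)=A_{il}-2\langle\zeta(x),\zeta(y)\rangle$ for $x\in\Sigma_i$ and $y\in\Sigma_l$. In particular, $\|\zeta(x)\|^2=A_{ii}/2\le2$.

Our instance is the union of layers $C_i\subset\Sigma_i$, where $|C_i|=\lfloor n2^{-i-1}\rfloor$ for $i\ge1$ and $C_0$ takes the rest. All layers have at least $k$ points, since $n2^{-T}\ge k(e/2)^L$. We choose them so that
$$\Bigl\|\sum_{x\in C_i}\zeta(x)\Bigr\|^2\le2|C_i|,$$
which is possible because independent uniform points satisfy this bound in expectation. For the current set $X$, put $Z=\sum_{y\in X}\zeta(y)$. Then, for $x\in C_i$,
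$$\deg_X(x)=\sum_l|X\cap C_l|\,A_{il}-2\langle\zeta(x),Z\rangle.\tag{5}$$

Suppose that GREEDY has reached $C_i\cup\dots\cup C_T$ with $i<T$, and let $N=n2^{-i}$. Note that $|C_{i+u}|\le N2^{-u}$ for $u\ge0$ and $|C_{i+1}|\ge N/5$. We claim that $\|Z\|^2\le38N$ for as long as only points of $C_i$ are deleted.

Write $Z=Z'+Z''$, where $Z'$ is the contribution of $X\cap C_i$. The choice of the layers gives $\|Z''\|\le4\sqrt N$, and initially $\|Z\|\le6\sqrt N$. By (5), a point $x$ deleted from $C_i$ maximizes $\langle\zeta(x),Z\rangle$ over $X\cap C_i$. If $\|Z\|\ge4\sqrt N$, then $\langle Z',Z\rangle\ge0$. Hence $\langle\zeta(x),Z\rangle\ge0$, and the deletion increases $\|Z\|^2$ by at most 2. If $\|Z\|<4\sqrt N$, then $\|Z\|\le6\sqrt N$ after the deletion. There are at most $N$ deletions, so the claim follows.

Now (4) and (5) show, for $x\in X\cap C_i$ and $y$ in a later layer, that
$$\deg_X(y)-\deg_X(x)\ge\frac N{15T}-2Nf(\epsilon)\sum_{u\ge1}u^22^{-u}-O(\sqrt N)\ge\frac N{150T}-O(\sqrt N).$$
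This is positive because $N\ge(e/2)^L$. So the layers are deleted in order and the output lies in $C_T$. Apply (2) with $a=4$ and $Y=T\epsilon$. ∎

The example in $\mathbb R^4$ embeds in every higher dimension and in $\ell_p$ for $1\le p\le2$. All lower bounds in Theorem 1 are now established.

## 4. UPPER BOUNDS

Fix a metric and an execution of GREEDY. For $k\le m\le n$, let $V_m$ be the surviving set of size $m$. Let $v_m$ be the point deleted from $V_m$ when $m>k$, and let $v_k$ be a point of minimum degree in $V_k$. Put
$$a_m=\frac{w(V_m)}{\binom m2},\qquad E_m=d(V_m,V_m)=\Bigl(1-\frac1m\Bigr)a_m,$$
$$h_m=d(v_m,V_m),\qquad \eta_m=E_m-h_m\ge0.$$
Scale the metric so that $a_k=1$. From $w(V_{m-1})=w(V_m)-mh_m$ we obtain
$$a_{m-1}-a_m=\frac{2m\,\eta_m}{(m-1)(m-2)}\qquad(m>k).\tag{6}$$
Thus $a_m$, $E_m$, $h_m$, and $\eta_m$ all lie in $[0,1]$.

We measure time logarithmically. For $0\le t\le L$, let $m(t)=\lceil ne^{-t}\rceil$ and
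$$S_t=V_{m(t)},\qquad E(t)=E_{m(t)},\qquad\eta(t)=\eta_{m(t)},\qquad b(t)=a_n+2\int_0^t\eta(s)\,ds.$$

**LEMMA 6.** *The function $b$ is nondecreasing, $0\le b\le1$, and $E(t)=b(t)+O(e^{t-L})$. In particular, $\int_0^L\eta\le1/2$. Moreover, for $0\le t\le t+u\le L$,*
$$d(S_t,S_{t+u})\le E(t)+(e^u-1)\eta(t)+e^{t+u-L}.\tag{7}$$

*Proof.* For $k<m\le n$, we have $m(t)=m$ on an interval of length $\ln\frac m{m-1}$, and
$$\frac1m\le\ln\frac m{m-1}\le\frac m{(m-1)(m-2)}=\frac1m+O(m^{-2}).$$
By (6), the increase of $b$ on this interval is at most $a_{m-1}-a_m=O(1/m)$, and falls short of it by $O(m^{-2})$. Summing gives $b(L)\le a_k=1$ and $b(t)=a_{m(t)}+O(1/m(t))$. The first assertions follow, since $1/m(t)\le e^{t-L}$.

The numbers $d(x,V_m)-h_m$, $x\in V_m$, are nonnegative and sum to $m\eta_m$. Summing them only over $V_j$, where $k\le j\le m$, yields
$$d(V_j,V_m)\le h_m+\frac mj\eta_m=E_m+\Bigl(\frac mj-1\Bigr)\eta_m.$$
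This implies (7), because $m(t)/m(t+u)\le e^u+e^{t+u-L}$. ∎

The right-hand side of (7) is at most 4 when $u\le1$. Hence, for all $s,t\in[0,L]$,
$$d(S_s,S_t)\le4(|s-t|+1).\tag{8}$$
The next lemma converts a bound on the movement of $S_t$ into a bound on the ratio.

**LEMMA 7.** *Suppose that $y:[0,L]\to[0,Y]$ satisfies $d(S_s,S_t)\le|y(s)-y(t)|+K$ for all $s,t$. Then the execution has ratio at most $\gamma_kY+K+4$.*

*Proof.* Let $\tau(v_m)=\ln(n/m)$ for $m>k$, and let $\tau(x)=L$ for $x\in V_k$. For any set $U$ of $k$ points,
$$\sum_{x\in U}d(x,S_{\tau(x)})\le2k,$$
since each deleted point contributes at most 1 and all of $V_k$ contributes $kE_k$. By the triangle inequality,
$$w(U)\le2k(k-1)+\binom k2K+\sum_{\{x,x'\}\subseteq U}|y(\tau(x))-y(\tau(x'))|.$$
Any threshold in $[0,Y]$ separates at most $\lfloor k^2/4\rfloor$ pairs, so the last sum is at most $\lfloor k^2/4\rfloor Y$. Divide by $w(V_k)=\binom k2$. ∎

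For general metrics we apply (7) with long steps.

**PROPOSITION 8.** *For every metric, the ratio is at most $(1+o(1))\gamma_kL/\ln L$.*

*Proof.* Let $u=\ln L-\ln\ln L$. For an offset $t_0\in[0,u)$, consider the times $t_i=t_0+iu$ that lie in $[0,L]$. By averaging, some offset satisfies $\sum_i\eta(t_i)\le1/(2u)$. For this offset, (7) gives
$$Y:=\sum_i d(S_{t_i},S_{t_{i+1}})\le\frac Lu+\frac{e^u}{2u}+O(1)=(1+o(1))\frac L{\ln L}.$$
Given $t$, let $t_j$ be a nearest one of these times and put $y(t)=\sum_{i<j}d(S_{t_i},S_{t_{i+1}})$. By (8), Lemma 7 applies with $K=O(\ln L)$. ∎

For metrics of negative type we use short steps instead, because the terms of first order in $u$ then cancel on average. Put $u=1/L$ and $L'=L-3\ln L$. For $0\le t\le L'$, let $\mu_t$ be the average of the uniform measures on $S_s$ over $s\in[t,t+u]$. The path $\mu_t$ is continuous and piecewise linear, and the speed of $\phi(\mu_t)$ is almost everywhere
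$$\sigma(t)=\|\phi(S_{t+u})-\phi(S_t)\|/u.$$
By Lemma 6 and $b'\le2$,
$$d(\mu_t,\mu_t)\le b(t)+O(1/L).\tag{9}$$

**LEMMA 9.** *For every metric of negative type,*
$$\int_1^{L'}\sqrt{d(\mu_t,\mu_t)}\;\sigma(t)\,dt\le\sqrt{L/8}+O(1).$$

*Proof.* By (1) and Lemma 6,
$$u^2\sigma(t)^2\le(e^u-1)\eta(t)-\int_t^{t+u}\eta(s)\,ds+O(e^{t-L}).\tag{10}$$
We integrate this against the weight $g(t)=\min(t,\sqrt t)/\sqrt L$, extended by zero to $t<0$. Since $g$ has Lipschitz constant $L^{-1/2}$ and $\int_0^L\eta\le1/2$,
$$\int_0^{L'}g(t)\int_t^{t+u}\eta(s)\,ds\,dt\ge\int_0^{L'}\eta(s)\int_{s-u}^sg(t)\,dt\,ds\ge u\int_0^{L'}g\eta-\frac{u^2}{\sqrt L}.$$
The error term in (10) integrates to $O(e^{L'-L})=O(u^3)$. Put
$$J=\int_0^L\sqrt{t/L}\;b'(t)\,dt\in[0,1].$$
Then $\int_0^{L'}g\eta\le J/2$, and we obtain
$$\int_0^{L'}g\sigma^2\le\frac{e^u-1-u}{u^2}\cdot\frac J2+O(L^{-1/2})=\frac J4+O(L^{-1/2}).\tag{11}$$
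On the other hand, (9) and integration by parts give
$$\int_1^{L'}\frac{d(\mu_t,\mu_t)}{g(t)}\,dt\le\int_0^Lb(t)\sqrt{L/t}\;dt+O(1)\le2L(1-J)+O(1).\tag{12}$$
As $J(1-J)\le1/4$, the product of the bounds in (11) and (12) is at most $L/8+O(\sqrt L)$. The lemma follows from the Cauchy–Schwarz inequality. ∎

It remains to turn this integral into an $\ell_1$ distance. We use the change of variable that Modica and Mortola [MM77] employed to bound the energy of a phase transition.

**PROPOSITION 10.** *For every $\ell_1$ metric, the ratio is at most $\frac2\pi\gamma_k\sqrt L+O(\ln L)$.*

*Proof.* Take a cut decomposition and write $p_C(t)=\mu_t(C)$. Then
$$d(\mu_t,\mu_t)=2\sum_C\lambda_Cp_C(1-p_C),\qquad\sigma^2=\sum_C\lambda_C(p_C')^2.$$
Let $F(r)=\frac8\pi\int_0^r\sqrt{z(1-z)}\,dz$. We have $F(0)=0$, $F(1)=1$, and $|F'-1|\le1$. Hence $|F(r)-r|\le\min(r,1-r)\le2r(1-r)$. For $r,z\in[0,1]$ it follows that
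$$\begin{aligned}r(1-z)+z(1-r)&=(r-z)^2+r(1-r)+z(1-z)\\&\le|F(r)-F(z)|+3r(1-r)+3z(1-z).\end{aligned}$$
Summing over the cuts and using (9), we get, for $s,t\in[1,L']$,
$$d(\mu_s,\mu_t)\le\sum_C\lambda_C|F(p_C(s))-F(p_C(t))|+O(1).$$
By the Cauchy–Schwarz inequality,
$$\sum_C\lambda_C\Bigl|\frac d{dt}F(p_C)\Bigr|=\frac8\pi\sum_C\lambda_C\sqrt{p_C(1-p_C)}\,|p_C'|\le\frac{4\sqrt2}\pi\sqrt{d(\mu_t,\mu_t)}\;\sigma(t).$$
Let $y(t)$ be the integral of the right-hand side from $1$ to $t$. Then $d(\mu_s,\mu_t)\le|y(s)-y(t)|+O(1)$, and Lemma 9 gives $0\le y\le\frac2\pi\sqrt L+O(1)$.

For $t\in[0,L]$, let $t^*$ be the nearest point of $[1,L']$ and set $y(t)=y(t^*)$. By (8), $d(S_t,\mu_{t^*})=O(\ln L)$. So Lemma 7 applies with $K=O(\ln L)$. ∎

Propositions 8 and 10, with the embeddings listed in Section 2, give all upper bounds in Theorem 1.

We turn to Theorem 2, for which $L$ is arbitrary. The key is that a deleted point never becomes much more attractive than the survivors.

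**LEMMA 11.** *For an effective resistance metric, every deleted point $x$ satisfies $d(x,V_k)\le h_k+10/\sqrt k$.*

*Proof.* For functions on the vertices of the underlying graph, write $[f,g]=f^{\mathsf T}\Lambda g$. Let $\pi_m$ be the uniform measure on $V_m$ and let $\delta_m(x)=d(x,V_m)$. Up to an additive constant, $\delta_m(x)=\Lambda^+_{xx}-2(\Lambda^+\pi_m)(x)$. Hence
$$\Lambda(\delta_k-\delta_m)=2(\pi_m-\pi_k).\tag{13}$$

For $m>k$, ground the set $B_m=\{v_k,\dots,v_{m-1}\}$, inject a unit current at $v_m$, and let $g_m$ be the resulting voltage. Then $g_m\ge0$, $g_m$ vanishes on $B_m$, and the outgoing currents form a probability measure $\omega_m$ on $B_m$. Thus every function $f$ satisfies
$$[f,g_m]=f(v_m)-\sum_{v\in B_m}\omega_m(v)f(v).\tag{14}$$
In particular, $[g_l,g_m]=0$ for $l>m$. Also, $\rho_m:=[g_m,g_m]=g_m(v_m)$ is the effective resistance between $v_m$ and $B_m$. By Rayleigh monotonicity and the triangle inequality,
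$$\rho_m\le d(v_m,v_{m-1})\le d(v_m,V_{m-1})+h_{m-1}\le a_m+1\le2.$$

Since $v_m$ minimizes $\delta_m$ on $V_m\supseteq B_m$, equation (14) gives $[\delta_m,g_m]\le0$. The signed measure $\pi_m-\pi_k$ is positive only at $v_{k+1},\dots,v_m$, and $g_m$ vanishes at all of these points except $v_m$. So (13) gives $[\delta_k-\delta_m,g_m]\le2\rho_m/m$. Setting
$$f=\sum_{m>k}\frac2m\,g_m,$$
we conclude that $[\delta_k-f,g_m]\le0$ for all $m>k$.

By (14), the value of $\delta_k-f$ at $v_m$ is at most an average of its values at $v_k,\dots,v_{m-1}$. As $f(v_k)=0$, induction on $m$ shows that
$$\delta_k(x)\le h_k+f(x)$$
for every deleted point $x$.

Finally, orthogonality gives $[f,f]=\sum_{m>k}4\rho_m/m^2\le8/k$. Since $f(x)=[f,\Lambda^+(e_x-e_{v_k})]$, the Cauchy–Schwarz inequality yields
$$f(x)^2\le[f,f]\,d(x,v_k)\le\frac8k\bigl(\delta_k(x)+h_k\bigr)\le\frac8k\bigl(2+f(x)\bigr).$$
Hence $f(x)\le8/k+4/\sqrt k\le10/\sqrt k$. ∎

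*Proof of Theorem 2.* Let $U$ be any set of $k$ points. Match the points of $U\setminus V_k$ with those of $V_k\setminus U$. Every $y\in V_k$ has $d(y,V_k)\ge h_k$, so Lemma 11 gives $d(U,V_k)\le E_k+10/\sqrt k$. We now use negative type, as in the analysis of local search in [CEZ17]. By (1),
$$d(U,U)\le2d(U,V_k)-E_k\le E_k+20/\sqrt k.$$
Since $E_k=1-1/k\ge1/2$, we have $w(U)/w(V_k)=d(U,U)/E_k\le1+40/\sqrt k$. ∎
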